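\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mh}{\widehat m}

\begin{document}
\begin{frontmatter}

\title{Rank-based linear and bent line regression without design conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The in-sample risk of least squares depends on the design only through its rank. We prove a counterpart for the Wilcoxon rank estimator under independent, identically distributed errors. In every fixed-design linear model with $n$ observations, $p$ covariates and errors of finite mean, estimation inflates the expected dispersion of the prediction errors at the design points by a factor of at most $1+C(p+1)/n$. The constant $C$ is absolute, and no leverage, density or symmetry condition is imposed. A tail version needs no moments. The bound extends to the bent line model with an unrestricted change point, with $p+\log\log(16n)$ in place of $p+1$. Both orders are sharp. With two change points the bound holds for an equally spaced threshold covariate, but not for all designs. With three or more true and fitted change points, equal spacing and no other covariates, the estimator is consistent if and only if $yP(|e|>y)\to0$, which excludes Cauchy errors. In that setting, keeping the change points $C\log n$ observations apart restores consistency for every error law.
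\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

Bent line regression describes a response whose slope in one covariate changes at an unknown point. \citet{zhang2017} proposed to fit this model by minimizing the Wilcoxon rank dispersion of \citet{jaeckel1972}, using the linearization of \citet{muggeo2003} for the computation. Their aim was an estimator that stays accurate whatever the error distribution, and they raised the extension to several change points as a further problem. Their bedload transport data show why such a guarantee is delicate. Few observations were taken at high discharge, so a free change point can bend the fit towards a handful of responses.

The theory of rank regression is designed to exclude this situation. The limit theorems of \citet{jureckova1971} and \citet{jaeckel1972}, and the efficiency bound of \citet{hodges1956}, concern errors with a regular density and designs in which every leverage tends to zero; see \citet{hettmansperger2011}. For a fixed number of covariates, weak consistency of $M$-estimators is known under minimal design conditions \citep{zhao1993}. Results for growing dimension restrict the design \citep{huber1973,portnoy1984,he2000,dorsi2021}. So do the finite-sample analyses of rank estimators by \citet{wang2020} and \citet{tu2026}, which use bounded or sub-Gaussian covariates and conditions on the error density. Guarantees for general designs exist for other robust estimators, built from pairwise tests \citep{baraud2017,baraud2025}.

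Least squares needs none of these conditions. For any design of rank $p$ and errors of variance $\sigma^2$, its mean squared prediction error at the design points is $(1+p/n)\sigma^2$. We are not aware of a comparable statement for the rank estimator, even in the linear model.

This article proves such a statement and determines how far it extends to segmented models. Throughout, the design is fixed and the errors are independent and identically distributed. For linear and bent line models, we bound the excess dispersion of the Wilcoxon fit for all sample sizes, designs and error laws, with absolute constants. If the errors have a finite mean, the inflation factor is at most $1+Cd/n$. Here $d=p+1$ for the linear model and $d=p+\log\log(16n)$ for the bent line. Without a mean, the additional price is at most that of interpolating $O(p+1)$ observations chosen in advance. The same proof covers quantile regression when the error density is bounded below near the quantile.

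The bound does not extend to two change points on all designs. With three change points it fails whenever the values of the threshold covariate are distinct, and we find the exact tail condition for consistency. The reason is that three change points can form a spike. This feature also causes the transition from $\log\log n$ to $\log n$ found by \citet{shen2022} for equally spaced designs and Gaussian errors. Related effects of heavy tails on least squares are studied by \citet{han2019} and \citet{fan2024}.

Section~\ref{s:method} states the results. Section~\ref{s:examples} gives examples showing that the orders are sharp and that the loss cannot be replaced by squared error. Section~\ref{s:discuss} discusses what remains open. The theorems are proved in the appendices.

\section{Methodology.}
\label{s:method}

\subsection{The model and the rank-based estimator}

We observe $Y_i=m_i+e_i$, $i=1,\dots,n$, with $n\ge2$. The vector $m\in\RR^n$ is unknown, and the $e_i$ are independent with a common distribution $F$. The covariates $X_i\in\RR^p$ and $Z_1\le\dots\le Z_n$ are nonrandom. Covariates independent of the errors are covered by conditioning. Let $\cM_K$ be the set of vectors with coordinates
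\[
\alpha_0+\alpha^\top X_i+\beta Z_i+\sum_{k=1}^K\gamma_k(Z_i-\tau_k)_+ ,
\]
where all parameters are unrestricted. Thus $\cM_0$ is a linear model and $\cM_1$ is the bent line model.

Up to a positive factor, Jaeckel's dispersion with Wilcoxon scores is
\[
D(r)=\frac1n\sum_{i<j}|r_i-r_j| .
\]
The estimator $\mh$ is any measurable minimizer of $D(Y-g)$ over $g\in\cM_K$. A minimizer exists because $D$ is polyhedral and $\cM_K$ is a finite union of polyhedral cones. The intercept is not determined, and our loss does not depend on it.

\subsubsection{The loss}

We measure an estimation error $w\in\RR^n$ by its excess dispersion
\[
\Lambda(w)=\E\{D(e-w)-D(e)\}=\frac1n\sum_{i<j}G(w_i-w_j),
\]
where, by the symmetry of $e_1-e_2$,
\[
G(y)=\int_0^{|y|}P(|e_1-e_2|\le u)\,du .
\]
This loss is finite for every $F$. If $D$ is replaced by the sum of squares and the errors are centred, the same definition gives $\|w\|_2^2$.

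Let $H(y)=y^2$ for $|y|\le1$ and $H(y)=2|y|-1$ otherwise, and write $H(w)=\sum_iH(w_i)$ for vectors. If $P(|e_1-r|\le s)\ge1/2$ for some $r\in\RR$ and $s>0$, then
\begin{equation}\label{curv}
G(y)\ge\frac{s}{24}H\Big(\frac ys\Big),\qquad
\Lambda(w)\ge\frac{s}{96}H\Big(\frac{w-\mathrm{med}(w)}{s}\Big).
\end{equation}
To see this, split $[r-s,r+s]$ into $\lceil2s/u\rceil$ intervals of length at most $u$. The Cauchy--Schwarz inequality gives $P(|e_1-e_2|\le u)\ge\min(u/s,1)/12$, which integrates to the first bound. For the second, each $i$ has at least $n/2$ indices $j$ with $|w_i-w_j|\ge|w_i-\mathrm{med}(w)|$.

Hence $\Lambda$ controls small errors quadratically and large errors linearly, whether or not $F$ has a density. \citet{padilla2022} use a loss of this shape for quantile trend filtering.

\subsection{Risk bounds for arbitrary designs}

Let $\mu$ be a median of $F$, and let $\zeta_i=|e_i-\mu|$, extended to an infinite independent sequence. We consider three cases.
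\begin{description}
\item[(a)] $K=0$ and $d=p+1$.
\item[(b)] $K=1$ and $d=p+\log\log(16n)$.
\item[(c)] $K=2$, the $Z_i$ are distinct and equally spaced, and $d=p+\log\log(16n)$.
\end{description}
The $X_i$ are arbitrary in all three cases.

\begin{theorem}\label{thm1}
For each $\varepsilon\in(0,1)$ there are constants $C$ and $q>0$, depending only on $\varepsilon$, with the following property. In cases (a)--(c), for every $n$, $p$, design, $m\in\RR^n$ and $F$, the quantity
\[
\mathcal E=\Big\{\Lambda(\mh-m)-(1+\varepsilon)\inf_{g\in\cM_K}\Lambda(g-m)\Big\}_+
\]
satisfies
\begin{equation}\label{mean}
\E\,\mathcal E\le C\,d\,\E|e_1-e_2| .
\end{equation}
Moreover, if $s>0$ and $P(\zeta_1>s)\le q$, then for all $x,t\ge0$,
\begin{equation}\label{tail}
P\big\{\mathcal E>Cs(d+x)+Ct\big\}\le\exp(-x)+P\Big(\sum_{j\le C(p+1+x)}\zeta_j>t\Big).
\end{equation}
\end{theorem}

In the following remarks the model is correct, so the infimum is zero.

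\medskip
\textit{Remark~1.} Let $Y'$ be an independent copy of $Y$, and suppose that $F$ has a mean. Since $\E D(e)=(n-1)\E|e_1-e_2|/2$, inequality \eqref{mean} gives
\[
\E\,D(Y'-\mh)\le\Big(1+\frac{Cd}{n}\Big)\E\,D(e)
\]
with an absolute constant. This is the rank analogue of the least squares identity. The parameters need not be identifiable. In particular, the slope change may vanish and the change point may lie at the edge of the data.

\medskip
\textit{Remark~2.} Inequality \eqref{tail} needs no moments. For bounded $p$ and any fixed $F$, the bent line estimator has $\Lambda(\mh-m)=O_P(\log\log n)$, uniformly over designs and parameters. For Cauchy errors and any $p$, the order is at most $p\log(p+1)+\log\log n$.

\medskip
\textit{Remark~3.} In case (a), let $h_{\max}$ be the largest leverage, and let $w$ be $\mh-m$ minus its median. Then $\|w\|_\infty\le h_{\max}^{1/2}\|w\|_2$, and \eqref{curv} gives $\|w\|_2^2\le96(s+\|w\|_\infty)\Lambda(w)$. Hence $\|w\|_2^2\le C\{s\Lambda(w)+h_{\max}\Lambda(w)^2\}$.

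\subsubsection{Outline of the argument}

The dispersion grows linearly in each residual. A fit therefore follows an arbitrarily large error whenever the model contains a direction concentrated on that observation. We must show that few of the large errors are exposed in this way.

Let $V\subset\RR^n$ be any subspace of dimension $k$, and let $S$ be a random set of indices of density $\eta/24$. Lemma~\ref{lem:linear} shows that, with high probability, there is one set $B\subset S$ of size $O_\eta(k)$ such that
\[
\sum_{i\in S\setminus B}|v_i|\le\eta\sum_{i=1}^n|v_i|\qquad\text{for all }v\in V.
\]
Unlike the $\ell_1$ sampling bounds of \citet{talagrand1990} and \citet{cohen2015}, this statement has no factor $\log k$. Its proof adapts the exhaustion argument behind the factorization theorems of \citet{nikishin1970} and \citet{maurey1974}. Random selection followed by factorization goes back to \citet{bourgain1987}. The role of such inequalities in $\ell_1$ fitting is well known \citep{ellis1992,candes2005}.

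We take $S$ to be the positions of the large errors. The set $B$ depends only on these positions, so the errors in $B$ are typical large errors and need not be the largest ones. For the bent line, we show in addition that arbitrary covariates cut the $Z$-axis into only $O(p+1)$ intervals, on each of which they can be ignored.

\subsubsection{Other loss functions}

\begin{theorem}\label{thm2}
Let $\rho$ be $1$-Lipschitz, and suppose that for some $c_0,s_0>0$,
\[
\E\{\rho(e_1-y)-\rho(e_1)\}\ge c_0s_0H(y/s_0)\qquad\text{for all }y.
\]
Define $\Lambda$ and $\mh$ from $D(r)=\sum_i\rho(r_i)$, assuming that a minimizer exists, and put $\zeta_i=|e_i|$. Then in cases (a)--(c), \eqref{tail} holds with the additional requirement $s\ge s_0$, and $\E\,\mathcal E\le Cd(s_0+\E|e_1|)$. The constants depend only on $\varepsilon$ and $c_0$.
\end{theorem}

For quantile regression, the condition holds with $c_0=f_0s_0/2$ if the relevant quantile of $F$ is zero and $F$ has density at least $f_0$ on $[-s_0,s_0]$.

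\subsection{Multiple change points.}

Several change points have been fitted by quantile regression \citep{zhong2022}. The next result shows that, without restrictions on their positions, the rank estimator loses its protection against heavy tails.

\begin{theorem}\label{thm3}
Let $F$, $p$ and $K$ be fixed, and let $n\to\infty$.
\begin{description}
\item[(i)] Suppose that $K\ge3$ and the $Z_i$ are distinct, or that $K=2$ and $Z_i=10^i$. If $m=0$ and $F$ has unbounded support, then with probability tending to one,
\[
\Lambda(\mh-m)\ge\frac1{384}\max_{i\le n}\zeta_i-C\log n,
\]
where $C$ depends on $F$, $p$ and $K$.
\item[(ii)] If $yP(|e_1|>y)\to0$ as $y\to\infty$, then $\Lambda(\mh-m)/n\to0$ in probability, uniformly over designs and over $m\in\cM_K$.
\item[(iii)] Let $K\ge3$, $p=0$, $Z_i=i/n$ and $m_i=f(i/n)$, where $f$ is continuous and piecewise linear with exactly $K$ change points in $(0,1)$. If $yP(|e_1|>y)\not\to0$, then for some $c>0$,
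\[
\limsup_nP\Big[\min_b\sum_i\min\{(\mh_i-m_i-b)^2,1\}\ge cn\Big]>0 .
\]
The estimated change points are then also inconsistent.
\end{description}
\end{theorem}

\textit{Remark~4.} If $P(|e_1|>y)\asymp y^{-a}$, the lower bound in (i) has order $n^{1/a}$. Thus no polynomial moment rescues \eqref{mean}, even with $\log n$ in place of $\log\log n$. By \eqref{curv}, parts (ii) and (iii) give a necessary and sufficient condition for consistency in the setting of (iii). It fails for the normal law with $10\%$ Cauchy contamination, which \citet{zhang2017} use in their simulations with one change point.

\medskip
A short minimum distance removes the problem. Let $p=0$ and $Z_i=i$. Let $\cM_{K,\ell}$ consist of the members of $\cM_K$ whose change points lie in $[1,n]$, at distance at least $\ell$ from each other and from the endpoints.

\begin{theorem}\label{thm4}
There are absolute constants $C$ and $q>0$ such that the following holds for every $F$ and $K\ge1$. Suppose that $C\log n\le\ell\le n$, $m\in\cM_{K,\ell}$, $s>0$ and $P(\zeta_1>s)\le q$. Then, with probability at least $1-1/n$, every $g\in\cM_{K,\ell}$ with $D(Y-g)\le D(Y-m)$ satisfies $\Lambda(g-m)\le CsK\log n$.
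\end{theorem}

\section{Examples.}
\label{s:examples}

\subsection{The term $p$ is needed for every error law}

Take $Z$ constant, $m=0$ and $X_{ij}=I(i=j)$, with $n\ge2p$ and $n-p$ odd. With the intercept set to zero, the dispersion is minimized exactly when the first $p$ residuals equal the sample median $r$ of $e_{p+1},\dots,e_n$. Hence
\[
\Lambda(\mh-m)\ge\frac12\sum_{j\le p}G(e_j-r).
\]
Since $G$ grows linearly, a sum of $p$ errors, as in \eqref{tail}, is unavoidable.

Given $r$, let $s$ be a median of $|e_1-r|$. By \eqref{curv}, or its limit if $s=0$, we have $G(y)\ge|y|/24$ for $|y|\ge s$. The event $|e_1-r|\ge s$ carries at least half of $\E|e_1-r|$, and $\E|e_1-r|\ge\E|e_1-e_2|/2$. Therefore $\E\Lambda(\mh-m)\ge p\,\E|e_1-e_2|/192$.

\subsection{The term $\log\log n$ is needed for every estimator}

This is the usual multiscale argument, as in \citet{shen2022}, applied to our loss. Take $K=1$, $p=0$, $Z_i=i$, standard normal errors and $n$ large. For $\sqrt n\le4^l\le n/2$, put
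\[
m_i^{l}=a_l(1-i/4^l)_+,\qquad a_l^2=4^{-l-1}\log\log n .
\]
There are at least $(\log n)/4$ such bent lines, and their pairwise Kullback--Leibler divergences are at most $(\log\log n)/4$.

For $j<l$, the difference $m^l-m^j$ is at least $a_l/2$ at $4^{l-1}$ indices and vanishes at half of all indices or more. So $\Lambda\{(m^l-m^j)/2\}\ge c\log\log n$ by \eqref{curv}. As $\Lambda$ is convex and even, Fano's inequality gives $\max_l\E\Lambda(\widetilde m-m^l)\ge c'\log\log n$ for every estimator $\widetilde m$.

\subsection{Squared error cannot replace the loss}

Take $Z$ constant, $m=0$, $n=10p$ and $X_{ij}=I(i=j)+\frac12I(i=p+1)$. Let the errors be Bernoulli with mean $1/10$. With probability tending to one, the number $N_0$ of indices $i>p+1$ with $e_i=0$ exceeds $3n/4$.

Set the intercept to zero, and suppose that the $j$th residual is nonzero for some $j\le p$. Changing $\alpha_j$ so as to move it towards zero by a small amount $t$ changes $nD$ by at most $t\{-N_0+(n-N_0)+n/2\}<0$. Hence $\widehat\alpha_j=e_j$ for all $j$, and $\mh_{p+1}=\frac12\sum_{j\le p}e_j$ while $\mh_n=0$.

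The squared error of $\mh$ is therefore at least of order $p^2$ for every choice of intercept, against order $p$ for least squares. So the Hodges--Lehmann bound has no design-free version in squared error.

\section{Discussion}
\label{s:discuss}

For linear and bent line models with independent, identically distributed errors, the Wilcoxon estimator obeys a risk bound as free of design conditions as that of least squares, and one moment suffices in place of two. The guarantee depends on the geometry of the model as well as on the use of ranks. It is lost once the model can isolate any single observation.

The results concern fitted values at the design points and global minimizers. They do not cover local solutions of an iterative algorithm, and the constants are too large for calibrating confidence intervals. Two questions remain open. One is whether Theorem~\ref{thm1} has an analogue for unbounded scores, such as normal scores. The other is whether a design-free bound in squared error holds for symmetric errors, since the last example relies on skewness.

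\section*{Appendix A}

This appendix proves Theorems~\ref{thm1} and \ref{thm2}. The constant $C$ may change from line to line and may depend on $\varepsilon$, $\eta$ and $\theta$. The constant $C_0$ may also change, but is absolute. A \emph{$q$-random set} contains each index independently with probability $q$.

Let $\psi(y)=\min(y^2,|y|^{1/2})$ and $\Psi(w)=\sum_i\psi(w_i)$. Direct integration gives
\begin{equation}\label{integ}
\int_0^\infty\psi(y/\lambda)\,d\lambda=3|y|,\qquad
\int_1^\infty\psi(y/\lambda)\,d\lambda\le3H(y).
\end{equation}
Put $\|w\|_H=H(w)^{1/2}$ and $\|w\|_\Psi=\Psi(w)^{1/2}$, and let $\|\cdot\|$ denote either. Both satisfy the triangle inequality, because $H^{1/2}$ and $\psi^{1/2}$ are increasing and concave on $[0,\infty)$. Also $\|\lambda w\|\le\lambda^{1/4}\|w\|$ for $0\le\lambda\le1$.

We say that $\cW\subset\RR^n$ has \emph{complexity} $d\ge1$ if, for all $r>0$ and $0<\delta\le1/2$, the set $\{w\in\cW:\|w\|\le r\}$ is covered by at most $\delta^{-d}$ balls of radius $\delta r$.

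Finally, let $\chi(y)=\min\{(2|y|-1)_+,1\}$. Then $I(|y|\ge1)\le\chi(y)\le\psi(y)$ and
\begin{equation}\label{chi}
\int_1^\infty\chi(y/\lambda)\,d\lambda\le(2|y|-1)_+\le H(y).
\end{equation}

\begin{lemma}\label{lem:chain}
(i) A union of $N$ subspaces of dimension at most $k$, where $k\ge1$, has complexity $12k+\log_2N$.

(ii) Let $\cW\ni0$ have complexity $d$. Let $\Xi$ be a continuous process with $\Xi(0)=0$ and $P\{|\Xi(w)-\Xi(w')|>t\|w-w'\|\}\le2\exp(-t^2)$. Put $A=d+x$, where $x\ge0$. With probability at least $1-\exp(-x)$,
\[
|\Xi(w)|\le C_0(A^{1/4}\|w\|^{3/2}+A)\qquad\text{for all }w\in\cW .
\]

(iii) For the same $\cW$ and a $q$-random set $S$, with probability at least $1-\exp(-x)$, all $w\in\cW$ satisfy
\begin{equation}\label{count}
\#\{i\in S:|w_i|\ge1\}\le q\sum_i\chi(w_i)+C_0(A^{1/4}\|w\|^{3/2}+A).
\end{equation}
\end{lemma}

By Young's inequality, the last term of \eqref{count} is at most $\theta\|w\|^2+CA$ for any $\theta>0$.

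\begin{proof}
(i) Let $\mathcal B(r)$ be the ball of radius $r$ about zero in one subspace. Then $(\delta/4)^4\mathcal B(2r)\subset\mathcal B(\delta r/2)$. By comparing volumes, $\mathcal B(r)$ contains at most $(4/\delta)^{4k}\le\delta^{-12k}$ points with mutual distances greater than $\delta r$. A maximal set of such points gives the cover.

(ii) We use Dudley's inequality in tail form \citep[Theorem~8.1.6]{vershynin2018}. With probability at least $1-2\exp(-u^2)$, the oscillation of $\Xi$ on a set is at most $C_0$ times the sum of its entropy integral and $u$ times its diameter. Apply this at radius $r_j=2^jA^{1/2}$, with $u^2=x+j+2$, for $j=0,1,\dots$. The failure probabilities add up to less than $\exp(-x)$, and the $j$th bound is
\[
C_0r_j\{d^{1/2}+(x+j+2)^{1/2}\}\le C_0A^{1/4}r_j^{3/2}.
\]
For each $w$, use the smallest $j$ with $\|w\|\le r_j$.

(iii) We have $|\chi(y)-\chi(y')|\le2\min(|y-y'|,1)$. By Hoeffding's inequality, (ii) applies to a constant multiple of $\sum_i\{I(i\in S)-q\}\chi(w_i)$.
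\end{proof}

\begin{lemma}\label{lem:linear}
Let $V\subset\RR^n$ be a subspace of dimension $k\ge1$, let $\eta\in(0,1)$, and let $S$ be $q$-random with $q\le\eta/24$. With probability at least $1-\exp(-x)$, there is $B\subset S$ with $|B|\le C(k+x)$ such that, for all $v\in V$,
\[
\sum_{i\in S\setminus B}|v_i|\le\eta\|v\|_1,\qquad
\sum_{i\in S\setminus B}(|v_i|-1)_+\le\eta H(v).
\]
\end{lemma}

\begin{proof}
Put $\theta=\eta/12$. By Lemma~\ref{lem:chain} for $\|\cdot\|_\Psi$, with the stated probability,
\begin{equation}\label{additive}
\#\{i\in S:|v_i|\ge1\}\le\theta\Psi(v)+A'\qquad\text{for all }v\in V,
\end{equation}
where $A'=C(k+x)$. Fix such an $S$. We remove the additive term by deleting indices.

For as long as possible, choose $v^1,v^2,\dots\in V$ such that
\[
B_l=\{i\in S\setminus(B_1\cup\dots\cup B_{l-1}):|v^l_i|\ge1\}
\]
has more than $4\theta\Psi(v^l)$ elements. These sets are nonempty and disjoint, so the process stops. Their union $B$ then satisfies
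\begin{equation}\label{weak}
\#\{i\in S\setminus B:|v_i|\ge1\}\le4\theta\Psi(v)\qquad\text{for all }v\in V .
\end{equation}

To bound $|B|$, let $W=\sum_l\sigma_lv^l\in V$, with independent uniform signs $\sigma_l$. If $i\in B_l$, conditioning on the other signs shows that $P(|W_i|\ge1)\ge1/2$. The function $u\mapsto\psi(u^{1/2})$ is concave and subadditive, so
\[
\E\Psi(W)\le\sum_l\Psi(v^l)\le\frac{|B|}{4\theta}.
\]
Apply \eqref{additive} to $W$ and average over the signs. This gives $|B|/2\le|B|/4+A'$, that is, $|B|\le4A'$.

Finally, apply \eqref{weak} to $v/\lambda$ and integrate over $\lambda>0$ or over $\lambda>1$, using \eqref{integ}.
\end{proof}

Let $L$ be spanned by the constant vector, $Z$, $m$ and the columns of $X$, and put $p_0=\dim L\le p+3$. From now on,
\[
\cW=\Big\{h+g:\ h\in L,\ g_i=\sum_{k=1}^K\gamma_k(Z_i-\tau_k)_+\Big\}.
\]
This set contains $\cM_K-m$. It is closed under scalar multiplication and under adding constants.

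An \emph{interval} is a set of consecutive indices. A vector is \emph{local on} an interval $J$ if it vanishes outside $J$ and, on $J$, is a continuous piecewise linear function of $Z_i$ with at most $K$ change points.

\begin{lemma}\label{lem:decomp}
Let $K\in\{1,2\}$ and $R>0$. There are a partition of $\{1,\dots,n\}$ into at most $13p_0$ intervals and a subspace $V$ of dimension at most $27p_0$ with the following property. Every $w\in\cW$ with $H(w)\le R$ can be written as $w=v+u$ with $v\in V$. Here $u$ is a sum of at most two vectors that are local on different intervals of the partition, each with $H\le32R$. In particular, $H(u)\le64R$ and $H(v)\le81R$.
\end{lemma}

\begin{proof}
For an interval $J$, put $\delta_J(g)=\min_{a,b}\sum_{i\in J}H(g_i-a-bZ_i)$. Call $J$ \emph{bad} if some $w=h+g\in\cW$ has $H(w)\le R$ and $\delta_J(g)>32R$. We claim that there are at most $6p_0$ disjoint bad intervals.

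Take disjoint bad intervals $J_l$ with witnesses $w^l=h^l+g^l$. After multiplying each witness by a number in $(0,1)$, we may assume that $\delta_{J_l}(g^l)=32R$. A change point lies strictly inside the $Z$-range of at most one interval. Hence $g^l$ is affine in $Z$ on every $J_j$ with $j\ne l$, with at most one exception. Join $l$ to that exception. Every subgraph of the resulting graph has no more edges than vertices, so the graph is $3$-colourable. We can therefore keep at least a third of the intervals, say $J_1,\dots,J_k$, so that no exceptions remain.

Let $u^j$ be a residual vector attaining $\delta_{J_j}(g^j)$. Put $\lambda^j_i=H'(u^j_i)$ on $J_j$ and $\lambda^j_i=0$ elsewhere. By the first-order conditions, $\lambda^j$ is orthogonal to every vector that is affine on $J_j$. Thus $\langle\lambda^j,g^l\rangle=0$ for $l\ne j$, and convexity gives
\[
\langle\lambda^j,g^j\rangle=\langle\lambda^j,u^j\rangle\ge32R .
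\]
Let $H_{jl}=\sum_{i\in J_j}H(w^l_i)$, so that $\sum_jH_{jl}\le R$. The scalar inequality $|H'(u)y|\le2\{H(u)H(y)\}^{1/2}+2H(y)$ yields
\[
|\langle\lambda^j,w^l\rangle|\le4(32R\,H_{jl})^{1/2}.
\]
The $k\times k$ matrix with entries $-\langle\lambda^j,h^l\rangle/\langle\lambda^j,g^j\rangle$ has rank at most $p_0$. Its squared Frobenius distance from the identity is therefore at least $k-p_0$. By the last two displays, this squared distance is at most $\sum_{j,l}H_{jl}/(2R)\le k/2$. Hence $k\le2p_0$, which proves the claim.

Singletons are not bad. Build the partition from left to right, each time taking the longest interval that is not bad. Each interval except the last becomes bad when the next index is added, and alternate enlarged intervals are disjoint. So there are at most $12p_0+1$ intervals.

Let $V$ be the sum of $L$ and the space of vectors that are affine on each interval. If $w=h+g$ and $H(w)\le R$, then $g$ is affine on all but at most two intervals. On those, let $u$ be a residual attaining $\delta_J(g)$, and put $u=0$ elsewhere. Then $w-u\in V$. The bound on $H(v)$ follows from the triangle inequality.
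\end{proof}

\begin{lemma}\label{lem:layers}
In cases (b) and (c), each interval $J$ is a disjoint union of sets $J^{(k)}$, $0\le k\le\log_2n$, with $|J^{(k)}|\le16\cdot2^k$, such that every $u$ local on $J$ satisfies
\[
\sum_k2^k\max_{i\in J^{(k)}}H(u_i)\le18H(u).
\]
\end{lemma}

\begin{proof}
Number the design points in $J$ as $z_1\le\dots\le z_N$, regard $u$ as a function on $\RR$, and let $u_t^*$ be the $t$th largest of the $|u_i|$. For each integer $t\ge1$ we construct a set $E_t\subset J$, not depending on $u$, such that
\begin{equation}\label{remez}
|E_t|\le8t,\qquad |u_i|\le3u_t^*\quad\text{for }i\in J\setminus E_t .
\end{equation}
If $N\le8t$, take $E_t=J$. Otherwise write $\nu=u_t^*$, and call $j$ \emph{small} if $|u_j|\le\nu$. Any $t$ indices include a small one.

\emph{Case (b).} Put $a=z_t$, $b=z_{N-t+1}$ and $i_0=\#\{i:z_i\le(a+b)/2\}$. Let $E_t$ consist of the first $t$ indices, the last $t$ indices, and those with $i_0-t<i\le i_0+t$. Consider $i\notin E_t$ with $i\le i_0-t$; the other side is symmetric. There are small indices $j_1\le t$, $j_2\in(i,i+t]$ and $j_3>N-t$, and
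\[
z_{j_1}\le a\le z_i\le z_{j_2}\le(a+b)/2\le b\le z_{j_3}.
\]
If $a=b$, then $u_i=u_{j_2}$. If the change point $\tau$ is at least $z_{j_2}$, interpolation gives $|u_i|\le\nu$. In the remaining case, the slope to the right of $\tau$ is at most $4\nu/(b-a)$ in absolute value. So $|u|\le3\nu$ on $[\max(\tau,a),z_{j_2}]$. This range contains $z_i$ unless $z_i<\tau$, in which case we interpolate between $z_{j_1}$ and $\tau$.

\emph{Case (c).} We may take $z_i=i$. Let $E_t$ consist of the first and last $4t$ indices. For $i\notin E_t$, choose small indices in $[i-t,i)$ and $(i,i+t]$. If the maximum of $|u|$ between them exceeds $\nu$, it is attained at a change point $\tau$. There is at most one other change point, so $u$ is affine on one side of $\tau$, say the right. There are small indices in $(\tau,\tau+t]$ and $(\tau+2t,\tau+3t]$. The slope is thus at most $2\nu/t$ in absolute value, and $|u(\tau)|\le3\nu$. This proves \eqref{remez}.

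Put $i$ in $J^{(k)}$ if $k\ge0$ is the smallest integer with $i\in E_{2^{k+1}}$. Then $|u_i|\le3u^*_{2^k}$ on $J^{(k)}$; for $k=0$ this is trivial. To finish, use $H(3y)\le9H(y)$ and $\sum_k2^kH(u^*_{2^k})\le2H(u)$.
\end{proof}

\begin{lemma}\label{lem:complexity}
In cases (a)--(c), $\cW$ has complexity $C_0d$ for $\|\cdot\|_H$.
\end{lemma}

\begin{proof}
Case (a) is Lemma~\ref{lem:chain}(i). Otherwise apply Lemma~\ref{lem:decomp} with $R=r^2$, and cover each of the at most three components to accuracy $\delta r/3$. The component in $V$ and the choice of intervals need at most $\delta^{-C_0p_0}$ balls.

Consider the vectors $u$ local on a given $J$ with $H(u)\le32R$. Put $\kappa(y)=\mathrm{sgn}(y)H(y)$, so that $H(y-y')\le2|\kappa(y)-\kappa(y')|$. By Lemma~\ref{lem:layers}, the vectors $\kappa(u)$ have an envelope that is at most $C_0R2^{-k}$ on $J^{(k)}$. Its $\ell_1$ norm is at most $C_0R\log(16n)$.

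Piecewise linear functions with at most two change points form a VC-subgraph class, and so do their compositions with the monotone map $\kappa$. Such a class is covered in $\ell_1$, to accuracy $\delta'$ times the norm of an envelope, by $(C_0/\delta')^{C_0}$ balls \citep[Lemma~2.6.18 and Theorem~2.6.7]{vdv1996}. Hence $\{C_0\log(16n)/\delta^2\}^{C_0}\le\delta^{-C_0\log\log(16n)}$ balls suffice for each local component.
\end{proof}

\begin{lemma}\label{lem:capture}
For each $\eta\in(0,1)$ there is $q\in(0,\eta/24]$ such that the following holds in cases (a)--(c). If $S$ is $q$-random, then with probability at least $1-\exp(-x)$ there is $B\subset S$ with $|B|\le C(p+1+x)$, $|S\setminus B|\le\eta n$ and
\[
\sum_{i\in S\setminus B}(|w_i|-1)_+\le\eta H(w)+C(d+x)\qquad\text{for all }w\in\cW .
\]
\end{lemma}

\begin{proof}
We use at most four events, each failing with probability at most $\exp(-x)$. Replacing $x$ by $x+2$ then gives the statement.

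Since $\E\exp(|S|)\le\exp(2qn)$, we may assume that $|S|\le\eta n+x$. Deleting at most $x+1$ indices ensures $|S\setminus B|\le\eta n$. Case (a) now follows from Lemma~\ref{lem:linear}.

In the other cases, put $\theta=\eta/2500$, $q=\theta/64$, $A=d+x$ and $R=C_1A$, where $C_1\ge1$ is chosen below. By Lemma~\ref{lem:complexity}, we may assume \eqref{count} for $\|\cdot\|_H$. Take the nonrandom partition and subspace $V$ that Lemma~\ref{lem:decomp} gives for this $R$. Add to $B$ the set that Lemma~\ref{lem:linear} gives for $V$, with $\theta$ in place of $\eta$.

Next, for each interval $J$ and each $k$, add to $B$ just enough indices to leave at most $\theta2^k$ in $S\cap J^{(k)}$. The numbers required are at most $N_{J,k}=(|S\cap J^{(k)}|-\lfloor\theta2^k\rfloor)_+$. These are independent, and
\[
\E\exp(N_{J,k})\le1+\exp(1-\theta2^k+32q2^k)=1+\exp(1-\theta2^{k-1}).
\]
The product over $J$ and $k$ is at most $\exp(Cp_0)$. By Markov's inequality, we may assume that $\sum N_{J,k}\le Cp_0+x$. Thus $B$ has the required size.

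Fix $w\in\cW$ and put $\bar H=\max\{H(w),R\}$. Let $\lambda_0\ge1$ be the smallest number with $H(w/\lambda_0)\le R$. Convexity gives $H(w/\lambda)\le H(w)/\lambda$ for $\lambda\ge1$, and hence $\lambda_0R\le\bar H$. Write
\[
(|w_i|-1)_+=\int_1^{\lambda_0}I(|w_i|\ge\lambda)\,d\lambda+\lambda_0(|w_i|/\lambda_0-1)_+ .
\]
Apply \eqref{count} to $w/\lambda$ and use \eqref{chi}. The integrals, summed over $S$, are at most
\[
qH(w)+C_0\{(A\lambda_0)^{1/4}H(w)^{3/4}+A\lambda_0\}\le(q+C_0C_1^{-1/4})\bar H .
\]

For the remaining terms, write $w/\lambda_0=v+u$ as in Lemma~\ref{lem:decomp}. Then
\[
(|v_i+u_i|-1)_+\le\tfrac12(|2v_i|-1)_++\tfrac12H(u_i).
\]
By Lemmas~\ref{lem:linear} and \ref{lem:layers}, the sum of the right side over $S\setminus B$ is at most $\frac12\theta H(2v)+9\theta H(u)\le738\theta R$. After multiplication by $\lambda_0$, this is at most $738\theta\bar H$. For $C_1$ large enough in terms of $\eta$, the total is at most $\eta\bar H\le\eta H(w)+CA$.
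\end{proof}

Write $\Delta(w)=D(e-w)-D(e)$ and $U(w)=\Delta(w)-\Lambda(w)$. The functions $\Delta$, $\Lambda$ and $U$ are unchanged when a constant is added to $w$ or to $e$. They are divided by $s$ when both $w$ and $e$ are.

\begin{lemma}\label{lem:reduce}
Let $K$ be arbitrary, and suppose that $\cW$ has complexity $d'$ for $\|\cdot\|_H$. Let $\varepsilon\in(0,1)$, $\eta=\varepsilon/1632$, $\mu=0$ and $P(\zeta_1>1)\le\eta$. The following holds on an event of probability at least $1-\exp(-x)$. Suppose that $S\supset\{i:\zeta_i>1\}$, $B\subset S$ and $|S\setminus B|\le\eta n$, and that $w\in\cW$ has median zero and satisfies
\begin{equation}\label{hyp}
\sum_{i\in S\setminus B}\min\{(|w_i|-1)_+,\zeta_i\}\le\eta H(w)+a .
\end{equation}
Then $|U(w)|\le\varepsilon\Lambda(w)+C(d'+x)+2a+4\sum_{i\in B}\zeta_i$.
\end{lemma}

\begin{proof}
Let $\bar w$ be $w$ with each coordinate clipped to $[-1/\eta,1/\eta]$. For $w,w'\in\cW$, put $\delta=\bar w-\bar w'$. Changing $e_i$ alone changes $U(\bar w)-U(\bar w')$ by at most $2n^{-1}\sum_j|\delta_i-\delta_j|$. The squares of these numbers add up to at most $16\|\delta\|_2^2\le64\eta^{-2}H(w-w')$. By the bounded differences inequality and Lemma~\ref{lem:chain}(ii), with the stated probability,
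\begin{equation}\label{bulk}
|U(\bar w)|\le\eta H(w)+C(d'+x)\qquad\text{for all }w\in\cW .
\end{equation}

Put $b_i=|w_i-\bar w_i|\le(|w_i|-1)_+$. Then $\sum_ib_i\le H(w)$, and at most $\eta H(w)$ of the $b_i$ are nonzero. For real $\xi,y,y'$,
\[
\big||\xi-y|-|\xi-y'|-|y|+|y'|\big|\le2\min(|y-y'|,|\xi|).
\]
Apply this to each pair of indices. Since the minimum is subadditive in each nonnegative argument,
\[
|\Delta(w)-\Delta(\bar w)-D(w)+D(\bar w)|\le2T_1+2T_2,
\]
where $T_1=\sum_i\min(b_i,\zeta_i)$ and $T_2=n^{-1}\sum_{i,j}\min(b_i,\zeta_j)$. For fixed $w$, both have mean at most $2\eta H(w)$. Consequently,
\[
|U(w)-U(\bar w)|\le2T_1+2T_2+8\eta H(w).
\]
Separate the errors with indices outside $S$, in $S\setminus B$, and in $B$. This gives
\[
T_1\le2\eta H(w)+a+\sum_{i\in B}\zeta_i,\qquad T_2\le2\eta H(w)+\sum_{i\in B}\zeta_i .
\]
Together with \eqref{bulk}, the coefficient of $H(w)$ is $17\eta$. Finally, $17\eta H(w)\le\varepsilon\Lambda(w)$ by \eqref{curv}.
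\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm1}}

Let $\Omega=\sup_{w\in\cW}\{|U(w)|-\varepsilon\Lambda(w)/3\}$. For $g\in\cM_K$ we have $\Delta(\mh-m)\le\Delta(g-m)$, and so
\[
(1-\varepsilon/3)\Lambda(\mh-m)\le(1+\varepsilon/3)\Lambda(g-m)+2\Omega .
\]
Hence $\mathcal E\le3\Omega$.

Take $\eta$ from Lemma~\ref{lem:reduce}, applied with $\varepsilon/3$, and take $q$ from Lemma~\ref{lem:capture}. Enlarge the probability space so that the pairs $(e_i,\omega_i)$ are independent and identically distributed, $\omega_i$ is uniform on $(0,1)$, and $\zeta_i$ is the $\omega_i$-quantile of its law. Put $S=\{i\le n:\omega_i>1-q\}$. This set is $q$-random, and it contains every $i$ with $\zeta_i>s$ when $P(\zeta_1>s)\le q$. Given $S$, the $\zeta_i$ with $i\in S$ are independent copies of a variable $\zeta^+$ with $\E\zeta^+\le\E\zeta_1/q$.

Suppose that the event of Lemma~\ref{lem:reduce}, for the errors $(e_i-\mu)/s$, holds at level $x_1$, and that the event of Lemma~\ref{lem:capture} holds at level $x_2$. Centring each $w$ at its median, we obtain
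\begin{equation}\label{path}
\Omega\le Cs(d+x_1+x_2)+4\sum_{i\in B}\zeta_i,\qquad|B|\le C(p+1+x_2).
\end{equation}
The second event depends only on $S$, and $B$ can be chosen as a function of $S$.

To prove \eqref{mean}, we may assume that $\E\zeta_1<\infty$. Let $x_1$ and $x_2$ be the smallest nonnegative integers at which the respective events hold. Both have bounded means, and $x_2$ is a function of $S$. Conditioning on $S$ gives
\[
\E\Omega\le Csd+4\,\E|B|\,\E\zeta^+\le Csd+C(p+1)\E\zeta_1 .
\]
By Markov's inequality, every $s>\E\zeta_1/q$ is allowed. Since a median minimizes the mean absolute deviation, $\E\zeta_1\le\E|e_1-e_2|$. This proves \eqref{mean}.

To prove \eqref{tail}, take $x_1=x_2=x+2$. Let $k$ be the smallest integer exceeding both $4(x+2)$ and the bound on $|B|$ in \eqref{path}. Conditioning on $S$ bounds the probability that $B$ exists and $\sum_{i\in B}\zeta_i>t$ by $P(\zeta_1^++\dots+\zeta_k^+>t)$. Among $\lceil2k/q\rceil$ independent pairs, at least $k$ have $\omega_j>1-q$, except with probability $\exp(-k/4)$. Therefore
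\[
P(\zeta_1^++\dots+\zeta_k^+>t)\le\exp(-k/4)+P\Big(\sum_{j\le\lceil2k/q\rceil}\zeta_j>t\Big).
\]
The three exceptional probabilities add up to less than $\exp(-x)$.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm2}}

Only Lemma~\ref{lem:reduce} uses the form of $D$. After division by $s\ge s_0$, the loss function is still $1$-Lipschitz. Convexity of $H$ gives $\Lambda(w)\ge c_0H(w)$, which replaces \eqref{curv} and needs no centring. Changing $e_i$ changes $U(\bar w)-U(\bar w')$ by at most $2|\delta_i|$, so \eqref{bulk} holds. Also,
\[
|\rho(\xi-y)-\rho(\xi-y')-\rho(-y)+\rho(-y')|\le2\min(|y-y'|,|\xi|).
\]
Thus Lemma~\ref{lem:reduce} holds with $\eta=\varepsilon\min(c_0,1)/17$, and the term $T_2$ is absent. Now repeat the proof of Theorem~\ref{thm1}, taking $s=s_0+\E|e_1|/q$ for the bound on the mean.
\qed

\section*{Appendix B}

This appendix proves the results for multiple change points. Each vector $((Z_i-\tau)_+)_i$ is a linear combination of $(I(i>j))_i$ and $(Z_iI(i>j))_i$ for some $j\in\{0,\dots,n\}$. So $\cW$ lies in a union of $(n+1)^K$ subspaces of dimension at most $p+3+2K$. By Lemma~\ref{lem:chain}(i), it has complexity $C_0(p+1+K\log n)$ in both metrics.

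We take $\mu=0$ and use Lemma~\ref{lem:reduce} with $\varepsilon=1/2$, which fixes $\eta$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm3}}

Rescale so that $P(\zeta_1>1)\le\eta/6$. Put $S=\{i:\zeta_i>1\}$ and $T=\max_{i\le n}\zeta_i$, attained at the index $i_*$. With probability tending to one, $|S|\le\eta n$. Constants may now depend on $F$, $p$, $K$ and $f$.

If $F$ has unbounded support, then $T\to\infty$ in probability. With probability tending to one, replacing $e_{i_*}$ by zero then lowers $D(e)$ by
\begin{equation}\label{gain}
\frac1n\sum_{j\ne i_*}(|e_{i_*}-e_j|-|e_j|)\ge0.9(T-2)-0.1T\ge\frac{3T}4 .
\end{equation}
We also use that $D$ is $1$-Lipschitz for the $\ell_1$ norm.

\smallskip
(i) For each $i$ there is $g^i\in\cM_K$ with $g^i_i=1$ and $\sum_{j\ne i}|g^i_j|\le1/9$. For $K\ge3$, take the $i$th unit vector, which is a tent with change points among $Z_{i-1}$, $Z_i$ and $Z_{i+1}$. For $K=2$ and $Z_i=10^i$, take the function that equals $z/10^i$ up to $10^i$, falls linearly to zero at $10^{i+1}$, and vanishes thereafter.

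Let $w$ be $\mh$ minus its median. Comparing $\mh$ with $e_{i_*}g^{i_*}$ and using \eqref{gain} gives $\Delta(w)\le-T/2$. On the other hand, $\Lambda\ge0$ and \eqref{bulk} with $x=\log n$ give
\[
\Delta(w)\ge\Delta(\bar w)-\|w-\bar w\|_1\ge-2H(w)-C\log n .
\]
Thus $H(w)\ge T/4-C\log n$, and \eqref{curv} gives the result.

\smallskip
(ii) Put $\theta=\eta/3$ and $S'=\{i:\zeta_i>\sqrt n\}$. We claim that, with probability tending to one, all $w\in\cW$ satisfy
\begin{align}
\#\{i\in S:|w_i|\ge1\}&\le\theta\Psi(w)+C\log n,\label{c1}\\
\#\{i\in S':|w_i|\ge1\}&\le\theta\Psi(w)+C.\label{c2}
\end{align}
The first bound follows from \eqref{count}.

For the second, let $R\in\{1,2,4,\dots\}$. Cover $\{w\in\cW:\Psi(w)\le R\}$ by at most $Cn^K$ sets $\{w:\Psi(w-w')\le\theta R/16\}$. Each centre $w'$ has $\Psi(w')\le4R$, and hence has at most $16R$ coordinates of absolute value at least $1/2$. For large $n$ we have $P(\zeta_1>\sqrt n)\le n^{-1/2}$. So the probability that $S'$ contains at least $\theta R/4+2K+2$ of these coordinates is at most $2^{16R}n^{-\theta R/8-K-1}$. The sum over all centres and all $R$ tends to zero.

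Within a covering set, at most $\theta R/4$ coordinates have both $|w_i|\ge1$ and $|w_i'|<1/2$. Choosing $R$ with $\Psi(w)\le R\le2\Psi(w)+1$ proves \eqref{c2}.

Now write
\[
\min\{(|w_i|-1)_+,\zeta_i\}=\int_1^{1+\zeta_i}I(|w_i|\ge\lambda)\,d\lambda .
\]
Apply \eqref{c1} to $w/\lambda$ for $\lambda\le1+\sqrt n$, and \eqref{c2} for $1+\sqrt n<\lambda\le1+T$. By \eqref{integ}, condition \eqref{hyp} holds with $B=\emptyset$ and $a=C(\sqrt n\log n+T)$. The tail condition gives $T=o_P(n)$. Lemma~\ref{lem:reduce} therefore yields
\[
0\ge\Delta(\mh-m)\ge\Lambda(\mh-m)/2-o_P(n).
\]
None of these bounds depends on the design or on $m$.

\smallskip
(iii) We first show that, for small $c>0$ and large $n$, every $g\in\cM_K$ with $\sum_i\min\{(g_i-m_i)^2,1\}<cn$ has $\|g\|_\infty\le C$.

Choose disjoint closed intervals in $(0,1)$, of common radius $2\delta$, centred at the change points of $f$. Suppose that $g$ is affine on one of them. Then the second difference of $g-m$ with step $\lfloor\delta n\rfloor$ is bounded away from zero at all design points within $\delta/2$ of its centre. This is impossible for small $c$. So $g$ has exactly one change point in each interval and none elsewhere.

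For small $c$, the first and last thirds of each of the $K+1$ remaining gaps contain a design point with $|g_i-m_i|\le1$. All the affine pieces of $g$ therefore have bounded coefficients, as required.

Every such $g$ has $\Delta(g-m)\ge-Cn$. By \eqref{gain}, the spike $e_{i_*}g^{i_*}$ achieves $\Delta\le-3T/4+\|m\|_1$. Hence, when \eqref{gain} holds and $T>C'n$ for a large constant $C'$, no translate of $\mh$ is such a $g$. Since $yP(\zeta_1>y)\not\to0$, we have $\limsup_n nP(\zeta_1>C'n)>0$. So $\limsup_nP(T>C'n)>0$, which proves the first assertion.

If the estimated change points were consistent, then with probability tending to one they would be at least $\delta n$ observations from each other and from the endpoints. Theorem~\ref{thm4}, proved below, would give $\Lambda(\mh-m)=O_P(\log n)$. By \eqref{curv}, this contradicts the first assertion.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm4}}

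Rescale so that $s=1$. We may assume that $\ell\ge16$. Let $w$ be $g-m$ minus its median, regarded as a function on $[1,n]$. Its breakpoints, with the endpoints included, come from two $\ell$-separated sets. So any two adjacent linear pieces have total length at least $\ell$.

For each $i$ there is a segment of length $\ell/2$ in $[i-\ell,i+\ell]$ on which $w$ is affine and $\max|w|\ge|w_i|$. This is clear if the piece containing $i$ has length at least $\ell/2$. Otherwise, move to the end of that piece where $|w|$ is larger and use the adjacent piece.

On a quarter of this segment we have $|w|\ge|w_i|/2$, and that quarter contains at least $\ell/16$ integers. Hence
\[
H(w_i)\le\frac{64}{\ell}\sum_{|j-i|\le\ell}H(w_j).
\]

Let $S=\{i:\zeta_i>1\}$. Take $q$ small and $C$ large. By Chernoff's bound, with probability at least $1-1/(2n)$, we have $|S|\le\eta n$ and every window $[j-\ell,j+\ell]$ contains at most $\eta\ell/64$ elements of $S$. Then $\sum_{i\in S}H(w_i)\le\eta H(w)$, so \eqref{hyp} holds with $B=\emptyset$ and $a=0$. Lemma~\ref{lem:reduce} with $x=\log(2n)$ gives
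\[
0\ge\Delta(w)\ge\Lambda(w)/2-CK\log n ,
\]
which is the required bound.
\qed

\begin{thebibliography}{99}
\small

\bibitem[Baraud et~al.(2017)]{baraud2017}
Baraud, Y., Birg\'e, L., Sart, M., 2017. A new method for estimation and model selection: $\rho$-estimation. Invent. Math. 207, 425--517.

\bibitem[Baraud and Maillard(2025)]{baraud2025}
Baraud, Y., Maillard, G., 2025. Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

\bibitem[Bourgain and Tzafriri(1987)]{bourgain1987}
Bourgain, J., Tzafriri, L., 1987. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. 57, 137--224.

\bibitem[Cand\`es and Tao(2005)]{candes2005}
Cand\`es, E.J., Tao, T., 2005. Decoding by linear programming. IEEE Trans. Inform. Theory 51, 4203--4215.

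\bibitem[Cohen and Peng(2015)]{cohen2015}
Cohen, M.B., Peng, R., 2015. $\ell_p$ row sampling by Lewis weights. Proc. 47th ACM Symposium on Theory of Computing, 183--192.

\bibitem[d'Orsi et~al.(2021)]{dorsi2021}
d'Orsi, T., Novikov, G., Steurer, D., 2021. Consistent regression when oblivious outliers overwhelm. Proc. 38th International Conference on Machine Learning.

\bibitem[Ellis and Morgenthaler(1992)]{ellis1992}
Ellis, S.P., Morgenthaler, S., 1992. Leverage and breakdown in $L_1$ regression. J. Amer. Statist. Assoc. 87, 143--148.

\bibitem[Fan et~al.(2024)]{fan2024}
Fan, J., Gu, Y., Zhou, W.-X., 2024. How do noise tails impact on deep ReLU networks? Ann. Statist. 52, 1845--1871.

\bibitem[Han and Wellner(2019)]{han2019}
Han, Q., Wellner, J.A., 2019. Convergence rates of least squares regression estimators with heavy-tailed errors. Ann. Statist. 47, 2286--2319.

\bibitem[He and Shao(2000)]{he2000}
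He, X., Shao, Q.-M., 2000. On parameters of increasing dimensions. J. Multivariate Anal. 73, 120--135.

\bibitem[Hettmansperger and McKean(2011)]{hettmansperger2011}
Hettmansperger, T.P., McKean, J.W., 2011. Robust Nonparametric Statistical Methods, 2nd ed. CRC Press.

\bibitem[Hodges and Lehmann(1956)]{hodges1956}
Hodges, J.L., Lehmann, E.L., 1956. The efficiency of some nonparametric competitors of the $t$-test. Ann. Math. Statist. 27, 324--335.

\bibitem[Huber(1973)]{huber1973}
Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1, 799--821.

\bibitem[Jaeckel(1972)]{jaeckel1972}
Jaeckel, L.A., 1972. Estimating regression coefficients by minimizing the dispersion of the residuals. Ann. Math. Statist. 43, 1449--1458.

\bibitem[Jure\v{c}kov\'a(1971)]{jureckova1971}
Jure\v{c}kov\'a, J., 1971. Nonparametric estimate of regression coefficients. Ann. Math. Statist. 42, 1328--1338.

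\bibitem[Madrid Padilla and Chatterjee(2022)]{padilla2022}
Madrid Padilla, O.H., Chatterjee, S., 2022. Risk bounds for quantile trend filtering. Biometrika 109, 751--768.

\bibitem[Maurey(1974)]{maurey1974}
Maurey, B., 1974. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. Ast\'erisque 11.

\bibitem[Muggeo(2003)]{muggeo2003}
Muggeo, V.M.R., 2003. Estimating regression models with unknown break-points. Statist. Med. 22, 3055--3071.

\bibitem[Nikishin(1970)]{nikishin1970}
Nikishin, E.M., 1970. Resonance theorems and superlinear operators. Russian Math. Surveys 25(6), 125--187.

\bibitem[Portnoy(1984)]{portnoy1984}
Portnoy, S., 1984. Asymptotic behavior of $M$-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. Ann. Statist. 12, 1298--1309.

\bibitem[Shen et~al.(2022)]{shen2022}
Shen, Y., Han, Q., Han, F., 2022. On a phase transition in general order spline regression. IEEE Trans. Inform. Theory 68, 4043--4069.

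\bibitem[Talagrand(1990)]{talagrand1990}
Talagrand, M., 1990. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Amer. Math. Soc. 108, 363--369.

\bibitem[Tu et~al.(2026)]{tu2026}
Tu, J., Wu, S., Zhang, Y., Zhou, W.-X., 2026. Generalized rank regression. arXiv:2605.23318.

\bibitem[van der Vaart and Wellner(1996)]{vdv1996}
van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, L., Peng, B., Bradic, J., Li, R., Wu, Y., 2020. A tuning-free robust and efficient approach to high-dimensional regression. J. Amer. Statist. Assoc. 115, 1700--1714.

\bibitem[Zhang and Li(2017)]{zhang2017}
Zhang, F., Li, Q., 2017. Robust bent line regression. J. Statist. Plann. Inference 185, 41--55. arXiv:1606.02234.

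\bibitem[Zhao et~al.(1993)]{zhao1993}
Zhao, L.C., Rao, C.R., Chen, X.R., 1993. A note on the consistency of $M$-estimates in linear models. In: Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur. Springer.

\bibitem[Zhong et~al.(2022)]{zhong2022}
Zhong, W., Wan, C., Zhang, W., 2022. Estimation and inference for multi-kink quantile regression. J. Bus. Econom. Statist. 40, 1123--1139.

\end{thebibliography}

\end{document}
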